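\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,framed,float,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pn}[2]{\|#1\|_{(#2)}}
\newcommand{\tn}[2]{|\!|\!|#1|\!|\!|_{#2}}

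\title{Several Copies per Node: Nearly Tight Bounds on\\ Distributed State Certification with Short Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In distributed state certification, $m$ nodes hold copies of an unknown $d$-dimensional state $\rho$, and each sends $n_c$ bits and $n_q$ qubits to a central node. Only the central node knows the reference state $\sigma$, and it must decide whether $\rho=\sigma$ or $\|\rho-\sigma\|_1\ge\eps$. Recent work of Chen and of Chen, Doosti, Sweke and Wadhwa essentially settles the case of one copy per node. We determine how far their bounds can be lowered when each node holds $t$ copies, the messages are short, and no entanglement is shared. Let $r=2^{n_c+2n_q}\ge2$, let $d$ be large and let $\eps\le10^{-3}$. If $rt^{3/2}\le d$, then, up to polylogarithmic factors,
\[
\frac{d^3}{r\,(t\eps^2+t^{3/2}\eps^4)}
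\]
nodes are necessary and sufficient with private coins. With public coins the corresponding number is $d^2/(\sqrt r\,t\eps^2)$, provided $rt^{3/2}\le d/\operatorname{polylog}d$. For constant $r$ and $\eps$, the private-coin complexity is $\tilde\Theta(d^2+d^3/t^{3/2})$ for every $t$. Once $t\ge2$, every fixed reference state can be certified by $O(d^2/\eps^4)$ nodes. Our lower bounds therefore use a random reference state.
\end{abstract}

\section{Introduction}

State certification is the problem of checking that a source emits the state it is supposed to emit.

\begin{definition}[State Certification]
An algorithm \emph{$\eps$-certifies} $d$-dimensional states if, given a description of any state $\sigma$ and copies of any state $\rho$, it accepts with probability at least $2/3$ when $\rho=\sigma$, and rejects with probability at least $2/3$ when $\|\rho-\sigma\|_1\ge\eps$.
\end{definition}

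In a single laboratory the task takes $\Theta(d/\eps^2)$ copies \cite{OW15,BOW19}. Doosti, Sweke and Wadhwa \cite{DSW26} introduced a version in which the copies are held far from the party who knows $\sigma$. We use their model with one more parameter, the number of copies at a node.

\begin{definition}[Distributed Model with $t$ Copies per Node]
Each of $m$ nodes receives $\rho^{\otimes t}$, processes it arbitrarily, and sends one message of $n_c$ bits and $n_q$ qubits to a central node. The description of $\sigma$ is given to the central node only. There is no other communication and no shared entanglement. In a \emph{public-coin} protocol all parties share a random string, and in a \emph{private-coin} protocol they do not. We write
\[
K=2^{n_c},\qquad d_q=2^{n_q},\qquad r=Kd_q^2 .
\]
\end{definition}

For $t=1$, Chen \cite{Che26} proved unconditional lower bounds, a matching public-coin protocol, and a nearly matching private-coin protocol for $n_c=0$. The last restriction was later removed.

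\begin{theorem}[\cite{Che26,CDSW26}]\label{thm:known}
Let $t=1$ and $1\le n_c+n_q\le\log_2d$, with $d\ge6$ and $\eps$ below a small constant. The number of nodes needed is $\Theta\big(\frac{d^2}{\sqrt r\eps^2}\big)$ with public coins. With private coins it is $\Omega\big(\frac{d^3}{r\eps^2}\big)$ and $O\big(\frac{d^3}{r\eps^2}\sqrt{\log d}\big)$.
\end{theorem}

Chen ends by proposing nodes that hold differing numbers of samples. The first case to understand is that of a common number $t>1$.

\begin{framed}\itshape
\noindent How far can the bounds of Theorem~\ref{thm:known} be lowered if each node holds $t$ copies, while its message stays the same size?
\end{framed}

A second copy already defeats the known private-coin argument. If $\mathsf S$ is the swap operator, then
\begin{equation}\label{eq:swap}
\tr\Big[\big(\mathsf S-\sigma\otimes I-I\otimes\sigma+\tr[\sigma^2]\,I\otimes I\big)\rho^{\otimes2}\Big]=\|\rho-\sigma\|_2^2 ,
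\end{equation}
and this observable has norm at most $4$. Since $\|\rho-\sigma\|_2^2\ge\|\rho-\sigma\|_1^2/d$, each \emph{fixed} $\sigma$ can be certified by $O(d^2/\eps^4)$ nodes that send one bit and share no randomness. The lower bounds in Theorem~\ref{thm:known} are proved for the fixed state $\sigma=I/d$. For $t\ge2$, no proof with a fixed reference state can go beyond $d^2/\eps^4$.

\subsection{Our Results}

Throughout, $d$ exceeds an absolute constant, $0<\eps\le10^{-3}$, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(d/\eps)$. Our main result is that the cubic dependence on $d$ survives in spite of \eqref{eq:swap}, because the same messages have to serve every $\sigma$.

\begin{theorem}[Private-Coin Lower Bound]\label{thm:privlb}
Let $t\le d^{2/3}$. Every private-coin protocol for $\eps$-certification satisfies
\begin{enumerate}
\item[(A)] $m=\tilde\Omega\Big(\dfrac{d^3}{r\,(t\eps^2+t^{3/2}\eps^4)}\Big)$, if $d_q^2\sqrt t\le d$;
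\item[(B)] $m=\tilde\Omega\Big(\dfrac{d^3}{r\,(t\eps^2+t^{3}\eps^4)}\Big)$, for all $n_c$ and $n_q$.
\end{enumerate}
\end{theorem}

By part (B), a bounded number of copies improves the private-coin bound of Theorem~\ref{thm:known} by at most polylogarithmic factors, whatever the message length. A short topological argument gives a limit that no number of copies can pass.

\begin{theorem}[Lower Bound for Every $t$]\label{thm:floor}
For all $t,n_c,n_q$, every private-coin protocol for $\eps$-certification has $m\ge d^2/(18r)$.
\end{theorem}

The exponent $3/2$ in part (A) is correct.

\begin{theorem}[Private-Coin Upper Bound]\label{thm:privub}
If $r\ge2$ and $rt^{3/2}\le d$, there is a private-coin protocol for $\eps$-certification with $m=\tilde O\Big(\dfrac{d^3}{r\,(t\eps^2+t^{3/2}\eps^4)}\Big)$.
\end{theorem}

The condition $rt^{3/2}\le d$ implies the hypotheses of Theorem~\ref{thm:privlb}(A), so in this range the two bounds match in all five parameters. With public coins the gain from $t$ copies is only linear.

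\begin{theorem}[Public-Coin Bounds]\label{thm:pub}
There is an absolute constant $C$ such that, if $r\ge2$ and $rt^{3/2}\le d/\log^Cd$, then $\tilde\Theta\big(\frac{d^2}{\sqrt r\,t\eps^2}\big)$ nodes are necessary and sufficient for public-coin $\eps$-certification.
\end{theorem}

A node can always discard copies, so Theorems~\ref{thm:privlb}--\ref{thm:privub} give the whole curve for messages of constant size.

\begin{corollary}
For constant $\eps$ and constant $r\ge2$, the private-coin complexity is $\tilde\Theta(d^2+d^3/t^{3/2})$ for every $t\ge1$.
\end{corollary}

In particular, with one-bit messages and $t\le d^{2/3}$, the \emph{total} number of copies $mt$ falls like $1/\sqrt t$. Table~\ref{tab} compares the bounds.

\begin{table}[H]
\centering\renewcommand{\arraystretch}{2}
\begin{tabular}{|l|c|c|}\hline
 & Public-Coin & Private-Coin\\\hline
One copy per node \cite{Che26,CDSW26} & $\Theta\big(\frac{d^2}{\sqrt r\eps^2}\big)$ & $\tilde\Theta\big(\frac{d^3}{r\eps^2}\big)$\\\hline
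$t$ copies per node (this paper) & $\tilde\Theta\big(\frac{d^2}{\sqrt r\,t\eps^2}\big)$ & $\tilde\Theta\big(\frac{d^3}{r(t\eps^2+t^{3/2}\eps^4)}\big)$\\\hline
\end{tabular}
\caption{Number of nodes, with $r=2^{n_c+2n_q}\ge2$. The second row assumes $rt^{3/2}\le d/\log^Cd$ for public coins and $rt^{3/2}\le d$ for private coins.}\label{tab}
\end{table}

\subsection{Our Techniques}

\subsubsection{Lower Bound Techniques}

The usual hard instance adds noise to $I/d$, in directions to which the messages are insensitive \cite{ACT20,LA24}. Noise raises the purity, and two copies detect this. We take a reference state with about $\sqrt t$ Haar-random spikes, each of weight about $1/\sqrt t$. The alternative adds noise and also shrinks the spikes slightly, so that the purity is restored. A node that knew the spikes would see them shrink. The nodes do not know them, and the central node learns little about them from each short message.

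Restoring the purity is not enough. The noise lies in a subspace that depends on the protocol, and a node can test any polynomial of degree $t$ in $\rho$. We therefore give the spikes logarithmically many different weights, and move them by signed amounts chosen by polynomial interpolation. For an arbitrary subspace, the resulting drift cancels the noise to first order against all polynomials of logarithmic degree. This is a low-degree form of Stein's identity for the Gaussian distribution.

Cancellation on average does not suffice either, since the central node knows $\sigma$. We bound the fluctuations by a Lindeberg replacement, in a norm that controls all derivatives of a message at once. A spike contributes variance of order $1/d$, because the nontrivial representations of the unitary group that occur have dimension at least $d^2-1$. In the end the messages are close to affine functions of the noise, and Chen's symmetrized Ingster--Suslina lemma applies.

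\subsubsection{Upper Bound Techniques}

For a convex function $f$, the Bregman divergence
\[
\tr f(\rho)-\tr f(\sigma)-\tr[f'(\sigma)(\rho-\sigma)]
\]
has two terms that depend on $\rho$. The first does not involve $\sigma$, so the nodes can estimate it. The second is linear in $\rho$, so the central node can estimate it from a fixed linear sketch, at a cost proportional to $\|f'(\sigma)\|_2^2$. We construct an $f$ that is quadratic near $0$ and nearly linear beyond $1/\sqrt t$, and for which $\tr f(\rho)$ is the mean of a bounded observable on $t$ copies. Then $\|f'(\sigma)\|_2^2=O(1/\sqrt t)$ for every $\sigma$. The sketch gains a further factor $t$.

\subsection{Related Work}

The closest works are \cite{DSW26,Che26,CDSW26}, whose bounds are for one copy per node. They build on the classical theory of Acharya, Canonne and Tyagi \cite{ACT20}, its extension to measurements by Liu and Acharya \cite{LA24}, and the quantum Ingster--Suslina method of O'Donnell and Wadhwa \cite{OW25}. Wadhwa and Chen \cite{WC26} study certification with $t$-copy measurements. There the outcomes have unlimited length, the measurements may depend on $\sigma$, and the lower bounds require $\eps$ to be polynomially small in $d$ and $t$. Classical inference with several samples per user is studied in \cite{ACLST21,Vuu24,CN26}. We know of no earlier lower bound above $d^2/\eps^4$ in our model for any $t\ge2$.

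Several ingredients are borrowed. Matching moments to build hard instances goes back at least to \cite{LNS99}, and bounding an eigenvalue through its multiplicity to \cite{SX91}. Our spectral observable is a product of partial swaps, as in density matrix exponentiation \cite{LMR14}. Our sketch combines Chen's random instruments with the classical idea of reporting a sample that lands in a preassigned block \cite{ACLST21}. Our quadratic statistic is a variant of those in \cite{BOW19,Che26,WC26}.

\section{Preliminaries}

We write $\|\cdot\|_p$ for Schatten norms, and $A\lesssim B$ for $A\le CB$ with $C$ an absolute constant. The symbol $o(1)$ denotes a quantity that tends to $0$ as $d\to\infty$, uniformly in the other parameters. The space of traceless Hermitian $d\times d$ matrices is $V$. We use four standard facts.
\begin{enumerate}
\item[(F1)] A polynomial $f$ of degree at most $k$ in a Gaussian vector, or in a uniform point of a sphere, satisfies $\|f\|_{L_p}\le(p-1)^{k/2}\|f\|_{L_2}$ for $p\ge2$ \cite{Nel73,Bec92}. By Minkowski's inequality, $f$ may be Hilbert-valued.
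\item[(F2)] Hilbert-valued martingale differences $Z_j$ satisfy $\|\sum_jZ_j\|_{L_p}\le p\,(\sum_j\|Z_j\|_{L_p}^2)^{1/2}$ for $p\ge2$ \cite{Bur88}.
\item[(F3)] If also $\sum_j\|Z_j\|_{L_\infty}^2\le s^2$, then $\Pr[\|\sum_jZ_j\|\ge x]\le2e^{-x^2/(2s^2)}$ \cite{Pin94}.
\item[(F4)] A standard complex Gaussian $k\times k'$ matrix $G$ has $\|G\|_\infty^2\lesssim k+k'+s$ with probability at least $1-2e^{-s}$ \cite[Theorem 4.4.5]{Ver18}.
\end{enumerate}

\subsection{Quantum Instruments and Messages}

Let $\cH$ be the real space of Hermitian matrices with $K$ diagonal blocks of size $d_q$. Its dimension is $r$. Once the public coins are fixed and the private coins are averaged out, node $i$ applies an \emph{instrument} $\cI_i$, that is, a channel whose output states lie in $\cH$. Its message $\tau_i(\rho)=\cI_i(\rho^{\otimes t})$ is a polynomial in $\rho$, defined on all Hermitian matrices of trace one.

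Put $\tau=(\tau_1,\dots,\tau_m)$, and give $\cH^m$ the Hilbert--Schmidt inner product. When all $\tau_i(\sigma)$ are invertible, define
\[
\Lambda_\sigma(Y_1,\dots,Y_m)=\big(\tau_i(\sigma)^{-1/4}\,Y_i\,\tau_i(\sigma)^{-1/4}\big)_{i\le m}.
\]

\begin{lemma}[Symmetrized Ingster--Suslina Bound \cite{Che26,OW25,TKRWV10}]\label{lem:IS}
Let $\rho,\rho'$ be i.i.d.\ random states, and let $u(\rho)=\Lambda_\sigma(\tau(\rho)-\tau(\sigma))$. Then
\[
\Big\|\E\bigotimes_i\tau_i(\rho)-\bigotimes_i\tau_i(\sigma)\Big\|_1^2\le\E\exp\langle u(\rho),u(\rho')\rangle-1 .
\]
\end{lemma}

For a state $\Omega$ and a Hermitian $O$, let $\|O\|_\Omega=\|\Omega^{1/4}O\Omega^{1/4}\|_2$. This quantity is monotone in $\Omega$, by operator monotonicity of the square root. Its dual norm is $Y\mapsto\|\Omega^{-1/4}Y\Omega^{-1/4}\|_2$. Every channel $\cI$ satisfies the data processing inequality \cite{Uhl77}
\begin{equation}\label{eq:dpi}
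\|\cI^*(O)\|_\Omega\le\|O\|_{\cI(\Omega)} .
\end{equation}

\subsection{Norms on Polynomials}

In Sections~\ref{sec:approach}--\ref{sec:privlb} and in the appendices, $V$ carries the scaled inner product
\[
\langle x,y\rangle=2td\,\tr[xy],\qquad |x|^2=\langle x,x\rangle .
\]
Derivatives, standard Gaussians, and Schatten norms of linear maps on $V$ refer to this inner product. For a polynomial $G$ on $V$ with values in a finite-dimensional Hilbert space, and $a>0$, let
\[
\pn Ga^2=\sum_{k\ge0}\frac{a^k}{k!}\|\nabla^kG(0)\|^2,\qquad
\|\nabla^kG(0)\|^2=\sum_{i_1,\dots,i_k}\|\partial_{i_1}\cdots\partial_{i_k}G(0)\|^2 .
\]
These are the Bargmann--Fock norms. If $F$ is a polynomial on Hermitian matrices of trace one, we write $F_\omega(x)=F(\omega+x)$ for $x\in V$.

\begin{lemma}\label{lem:deriv}
Let $\omega\succeq I/(2d)$ be a state, let $O\in\cH$, and let $F(\rho)=\tr[O\tau_i(\rho)]$. Then $\pn{F_\omega}1\le\|O\|_{\tau_i(\omega)}$.
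\end{lemma}

\begin{proof}
Put $e=\omega^{1/2}$ and $\hat x=\omega^{-1/4}x\omega^{-1/4}$. In the Hilbert--Schmidt inner product, $e$ is a unit vector, $\hat x\perp e$ for $x\in V$, and $\|\hat x\|_2^2\le|x|^2/t$. With $\Omega=\omega^{\otimes t}$ and $W=\Omega^{1/4}\cI_i^*(O)\Omega^{1/4}$, we have $F_\omega(x)=\tr[W(e+\hat x)^{\otimes t}]$.

Decompose $W$ orthogonally as $\sum_{S\subseteq[t]}W_S\otimes e^{\otimes S^c}$, with $W_S\in(e^\perp)^{\otimes S}$. The degree-$k$ part of $F_\omega$ is $\sum_{|S|=k}\tr[W_S\hat x^{\otimes k}]$. By Cauchy--Schwarz,
\[
\frac{\|\nabla^kF_\omega(0)\|^2}{k!}\le\frac{k!}{t^k}\binom tk\sum_{|S|=k}\|W_S\|_2^2\le\sum_{|S|=k}\|W_S\|_2^2 .
\]
Sum over $k$ and apply \eqref{eq:dpi}.
\end{proof}

A formal power series in $\nabla$ acts on polynomials. We need the shift $S_u=e^{\langle u,\nabla\rangle}$ and, for an orthogonal projector $P$ on $V$, the heat operator $H_P^s=e^{s\langle\nabla,P\nabla\rangle/2}$. All these operators commute. If $\Delta\sim N(0,\beta P)$, the Hermite coefficients of $G(\Delta)$ are the derivatives of $H_P^\beta G$ at $0$ along the range of $P$. Hence
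\begin{equation}\label{eq:hermite}
\E\|G(\Delta)\|^2\le\pn{H_P^\beta G}\beta^2 .
\end{equation}

\section{Lower Bound Approach}\label{sec:approach}

Assume $t\le d^{2/3}$. Let $L=\lceil10\log_2(d/\eps)\rceil$ and $\Gamma=L^{C_0}$, where $C_0$ is a large absolute constant. We write $A\lessapprox B$ if $A\le L^CB$ for an absolute constant $C$ that does not depend on $C_0$. Finitely many such estimates occur, and $C_0$ is chosen last. Thus any quantity that is $\lessapprox1/\Gamma$ is smaller than any power of $1/L$ that we need.

There are two choices of parameters, one for each part of Theorem~\ref{thm:privlb}:
\[
\text{(A)}\quad\lambda=\frac1{\Gamma\sqrt t},\ \ n=\lceil\sqrt t\,\rceil,\ \ \text{allowed if }d_q^2\sqrt t\le d;
\qquad\qquad
\text{(B)}\quad\lambda=\frac1{\Gamma t},\ \ n=1 .
\]
In both cases we set
\[
\eta=t\eps^2,\quad\kappa=2t\lambda^2,\quad\nu=n\kappa,\quad\phi=\frac{\nu}{\nu+\eta},\quad
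\beta=\frac{648\,\eta}{d^2},\quad\theta=\frac{\beta(d+1)}{2\nu}\asymp\frac\eta{\nu d}.
\]
The budget that we will show to be insufficient for $mr$ is
\[
R=\frac{\phi d^3}{\Gamma^4\eta}=\frac{d^3}{\Gamma^4(\eta+\eta^2/\nu)} .
\]
In this section and the appendices we assume $R\ge d^2/18$. Together with $\frac2{\Gamma^2t}\le\nu\le\frac{4\sqrt t}{\Gamma^2}$, this gives
\begin{equation}\label{eq:params}
\kappa\le\frac2{\Gamma^2},\quad n\lambda\le\frac2\Gamma,\quad\nu\le\frac{4d^{1/3}}{\Gamma^2},\quad\eta\phi\le\nu,\quad
\beta d\lesssim\frac1{\Gamma^4},\quad\nu\theta^2d\lesssim\frac1{\Gamma^4},\quad\theta\lesssim\frac1\Gamma .
\end{equation}

For $s\in[L]$, let $w_s=\sin^2\frac{(2s-1)\pi}{4L}$ be the Chebyshev nodes of $[0,1]$. Let $\ell_s$ be the corresponding Lagrange polynomials, and put $c_s=\ell_s(0)/w_s$. One has $|\ell_s(0)|=\frac1L\cot\frac{(2s-1)\pi}{4L}\le\frac4\pi$. Interpolating $x^{k-1}$ at $0$ gives the last of the following relations:
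\begin{equation}\label{eq:moments}
\frac1{4L^2}\le w_s\le1,\qquad|c_s|\le6L^2,\qquad\sum_sc_sw_s^k=\mathbf 1[k=1]\quad(1\le k\le L).
\end{equation}

\begin{definition}[Hard Instance]\label{def:hard}
The \emph{spikes} are independent Haar-random pure states $\psi_{j,s}$, for $j\in[n]$ and $s\in[L]$. Put
\[
\zeta_{j,s}=\lambda(\psi_{j,s}-I/d),\qquad X_j=\sum_sw_s\zeta_{j,s},\qquad Y_j=\sum_sc_s\zeta_{j,s}.
\]
Let $\Pi$ be an orthogonal projector on $V$, of corank at most $(\phi d/\Gamma)^2$, that does not depend on the spikes. Let $P\preceq\Pi$ be a projector with $\rank(\Pi-P)\le\nu^2$, which may depend on them. With $g$ an independent standard Gaussian in $V$, define
\[
\sigma=\frac Id+\sum_jX_j,\qquad\mu=-\theta\,\Pi\sum_jY_j,\qquad\Delta=\sqrt\beta\,Pg,\qquad\rho=\sigma+\mu+\Delta .
\]
\end{definition}

For $T\subseteq[n]$, let $\sigma_T=\sigma-\sum_{j\in T}X_j$. By \eqref{eq:params}, each $\sigma_T$ is a state with $\sigma_T\succeq I/(2d)$. A spike has $|\zeta_{j,s}|^2=\kappa(d-1)$, and conjugation by unitaries acts irreducibly on $V$. So $\zeta_{j,s}$ has mean zero and covariance $\frac\kappa{d+1}I_V$.

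\begin{lemma}\label{lem:valid}
With probability $1-o(1)$ over the spikes, the following holds with probability $1-o(1)$ over $g$: the matrix $\rho$ is a state, and $\|\rho-\sigma\|_1\ge\eps$.
\end{lemma}

\begin{proof}
Let $Y=\sum_jY_j$. A fixed projector $\Pi'$ of rank $k$ has $\E\|\theta\Pi'Y\|_2^2\lessapprox\nu\theta^2k/(td^2)$. Taking $\Pi'=\Pi$ and $\Pi'=I-\Pi$ gives
\[
\E\|\mu\|_1^2\lessapprox\frac{\nu\theta^2d}t\asymp\theta\eps^2,\qquad
\E\|\theta(I-\Pi)Y\|_2^2\lessapprox\frac{\eta^2\phi^2}{\nu td^2\Gamma^2}\le\frac1{d^2\Gamma^2}.
\]
By \eqref{eq:params} and \eqref{eq:moments}, $0\le w_s-\theta c_s\le2$, so $\sigma-\theta Y\succeq I/(2d)$. Markov's inequality now shows that $\|\mu\|_1\le\eps$ and $\sigma+\mu\succeq I/(4d)$ with probability $1-o(1)$.

Next, $\Delta=18\eps d^{-3/2}Z$, where $Z$ is the orthogonal projection of a GUE matrix onto a subspace of dimension at least $d^2/2$. By Jensen's inequality, $\E\|Z\|_\infty$ is at most the expected norm of the GUE matrix, which is $(2+o(1))\sqrt d$. Gaussian concentration gives $\|Z\|_\infty\le3\sqrt d$ and $\|Z\|_2^2\ge d^2/3$ with probability $1-o(1)$. In that case $\|\Delta\|_\infty\le54\eps/d<1/(4d)$. Also $\|Z\|_1\ge\|Z\|_2^2/\|Z\|_\infty$ gives $\|\Delta\|_1\ge2\eps$.
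\end{proof}

For such spikes, let $\mathcal D$ be the law of $\rho$ conditioned on being a state that is $\eps$-far from $\sigma$.

Now fix instruments with $mr\le R$. Modify each one so that, with probability $1/(100m)$, it outputs the maximally mixed message. This changes acceptance probabilities by at most $1/100$. From here on $\tau_i$ denotes the modified message, so $\tau_i(\omega)\succeq4^{-L}I$ for all states $\omega$.

The argument rests on three lemmas, which are proved in Appendix~\ref{app:three}. For a random polynomial $G$, let $\tn Ga=(\E\pn Ga^L)^{1/L}$. For a fixed Hilbert-valued polynomial $F$, let
\[
M(F)=\sup_{\omega\succeq I/(2d),\ \tr\omega=1}\pn{F_\omega}1,\qquad\cN(F)=\pn{\E F_\sigma}{1/8}+2^{-L}M(F).
\]

\begin{lemma}[Stability]\label{lem:stab}
For $|T|\le2$ we have $\tn{F_{\sigma_T}}{1/8}\lesssim\cN(F)$. Moreover,
\[
\tn{F_\sigma-\E F_\sigma}{1/8}\lessapprox\sqrt{\nu/d}\;\cN(F).
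\]
\end{lemma}

\begin{lemma}[Cancellation]\label{lem:cancel}
For every $\Pi$ as in Definition~\ref{def:hard},
\[
\E\pn{S_\mu H_\Pi^\beta F_\sigma-F_\sigma}{1/32}^2\lessapprox\frac{\cN(F)^2}{\Gamma^4R}.
\]
\end{lemma}

\begin{lemma}[Fixed Coordinates]\label{lem:coord}
There is a linear map $\mathcal C:\cH^m\to\mathbb R^{mr}$, independent of the spikes and of $\Pi$, with two properties. First, $\Phi=\mathcal C\circ\tau$ has $\cN(\Phi)\le2\sqrt R$. Second, with probability $1-o(1)$ over the spikes, $\|\Lambda_\sigma Y\|\le3\|\mathcal CY\|$ for all $Y\in\cH^m$.
\end{lemma}

Together they reduce the problem to a bound on the first derivative of the messages.

\begin{proposition}\label{prop:reduce}
Let $J=\sqrt\beta\,\Lambda_\sigma\nabla\tau(\sigma)P$. With probability $1-o(1)$ over the spikes, the following implication holds. If $\|J\|_4\le1/L$, then for every test on the original messages, the acceptance probabilities on input $\sigma$ and on input $\rho\sim\mathcal D$ differ by at most $1/10$.
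\end{proposition}

\begin{proof}
Let $\Psi=S_\mu H_\Pi^\beta\Phi_\sigma$. By the lemmas and Markov's inequality, with probability $1-o(1)$ the conclusions of Lemmas~\ref{lem:valid} and~\ref{lem:coord} hold, and
\[
\pn{\Phi_\sigma}{1/8}^2\lessapprox R,\qquad\pn{\Psi-\Phi_\sigma}{1/32}^2\lessapprox\Gamma^{-4}.
\]
Fix such spikes. Let $Q=\Pi-P$, and let $A(x)=\Phi(\sigma)+\nabla\Phi(\sigma)x$ be the affine part of $\Phi_\sigma$. Heat operators fix $A$, and $H_P^\beta S_\mu\Phi_\sigma=H_Q^{-\beta}\Psi$. By \eqref{eq:hermite},
\begin{align*}
\E_g\|\Phi(\rho)-A(\Delta)\|^2&\le\pn{H_Q^{-\beta}\Psi-A}\beta^2\\
&\lesssim\pn{(H_Q^{-\beta}-1)\Psi}{1/64}^2+\pn{\Psi-\Phi_\sigma}{1/64}^2+\beta^2\pn{\Phi_\sigma}{1/8}^2\\
&\lessapprox\beta^2R\,(\nu^2+1)+\Gamma^{-4}\ \lesssim\ \Gamma^{-4}.
\end{align*}
The first term was bounded using Lemma~\ref{lem:calc} and $\rank Q\le\nu^2$. The last step uses $\beta^2R\asymp\eta\phi/(\Gamma^4d)\le\nu/(\Gamma^4d)$ and $\nu^3\le d$.

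It follows that $\Lambda_\sigma(\tau(\rho)-\tau(\sigma))=Jg+e(g)$, with $\E\|e(g)\|^2\lessapprox\Gamma^{-4}$. Let $\mathcal G$ be the event that $\|e(g)\|\le1/L$ and that $\rho$ is a state $\eps$-far from $\sigma$. Then $\Pr[\mathcal G]=1-o(1)$. Let primes denote an independent copy. If $\|J\|_4\le1/L$, H\"older's inequality gives
\begin{align*}
\E\big[\mathbf 1_{\mathcal G}\mathbf 1_{\mathcal G'}e^{\langle Jg+e(g),\,Jg'+e(g')\rangle}\big]
&\le e^{1/L^2}\big(\E e^{3\langle Jg,Jg'\rangle}\big)^{1/3}\big(\E\,\mathbf 1_{\mathcal G'}e^{3\langle Jg,e(g')\rangle}\big)^{2/3}\\
&\le e^{1/L^2}\det\big(I-9(J^\top J)^2\big)^{-1/6}\,e^{3/L^4}=1+o(1).
\end{align*}
Apply Lemma~\ref{lem:IS} to $\rho$ conditioned on $\mathcal G$. The two joint messages are at trace distance $o(1)$. Passing to $\mathcal D$ costs another $o(1)$, and undoing the modification of the instruments costs $2/100$.
\end{proof}

\section{Public-Coin Lower Bound}

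\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:pub}]
Use parameters (A), for which $R\ge d^3/(2\Gamma^6t^{3/2}\eps^2)$. Since $\Gamma^6\eps^2\le(\log d)^{O(C_0)}$, we have $R\ge d^2$ when the constant $C$ in the theorem is large. Suppose that $m\le d^2/(\Gamma^7\sqrt r\,t\eps^2)$. Then $mr\le R$, because $\sqrt{rt}\le d$.

Take $\Pi=P=I_V$, so that the hard instance does not depend on the protocol. Fix the public coins. The component $J_i$ of $\Lambda_\sigma\nabla\tau(\sigma)$ belonging to node $i$ has rank at most $r$. By Lemma~\ref{lem:deriv} and duality, $\|J_i\|_\infty\le1$. Hence
\[
\|J\|_4^2=\beta\Big\|\sum_iJ_i^\top J_i\Big\|_2\le\beta m\sqrt r\lesssim\Gamma^{-7}.
\]
Apply Proposition~\ref{prop:reduce}, and average over the coins and over the spikes allowed by Lemma~\ref{lem:valid}. The acceptance probabilities on $\sigma$ and on $\mathcal D$ differ on average by at most $1/10+o(1)$. A correct protocol needs a difference of $1/3$.
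\end{proof}

\section{Private-Coin Lower Bound}\label{sec:privlb}

\begin{proof}[Proof of Theorem~\ref{thm:privlb}]
For the two choices of parameters,
\[
\text{(A)}\quad R\ge\frac{d^3}{\Gamma^6(t\eps^2+t^{3/2}\eps^4)},\qquad\qquad\text{(B)}\quad R\ge\frac{d^3}{\Gamma^6(t\eps^2+t^3\eps^4)}.
\]
It therefore suffices to prove $mr\ge R$. If $R<d^2/18$, this follows from Theorem~\ref{thm:floor}, which is proved below. So suppose that $R\ge d^2/18$ and $mr\le R$.

Write $\nabla\Phi(\sigma)=\bar J+\tilde J$, where $\bar J=\E\nabla\Phi(\sigma)$. By Lemmas~\ref{lem:stab} and~\ref{lem:coord}, $\|\bar J\|_2^2\lesssim R$, and $\|\tilde J\|_2^2\lessapprox R\nu/d$ with probability $1-o(1)$. For a linear map $A$ and a real $k>0$, projecting out the top $\lfloor k\rfloor$ right singular vectors leaves a map $A'$ with $\|A'\|_4^4\le\|A\|_2^4/k$.

Choose $\Pi$ in this way for $A=\bar J$ and $k=(\phi d/\Gamma)^2$. It does not depend on the spikes. Then obtain $P$ from $\Pi$ in the same way, for $A=\tilde J\Pi$ and $k=\nu^2$. Since $\beta R\asymp\phi d/\Gamma^4$, with probability $1-o(1)$ we have
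\[
\|J\|_4^4\lesssim\beta^2\big(\|\bar J\Pi\|_4^4+\|\tilde JP\|_4^4\big)\lessapprox(\beta R)^2\Big(\frac{\Gamma^2}{\phi^2d^2}+\frac1{d^2}\Big)\lesssim\Gamma^{-6}.
\]
By Proposition~\ref{prop:reduce}, the protocol fails for some reference state.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
Let $k=\lfloor d/2\rfloor$ and $s=\lfloor k/2\rfloor$. The complex $k\times k$ matrices of rank at most $s$ form an algebraic cone of codimension $(k-s)^2$. So there is a complex subspace $W$ of dimension $(k-s)^2$ in which every nonzero matrix has rank greater than $s$. By compactness, the $(s+1)$-st singular value is at least some $\delta>0$ on the unit sphere of $W$.

For $B$ in this sphere, form $\frac1\delta\big(\begin{smallmatrix}0&B\\B^\dagger&0\end{smallmatrix}\big)$, padded with zeros to size $d$. Clip its eigenvalues to $[-1,1]$ and call the result $y(B)$. The map $y$ is odd and continuous. The spectrum of $y(B)$ is symmetric, so $\rho_B=(I+y(B))/d$ is a state. Moreover, $\|\rho_B-\rho_{-B}\|_1\ge4(s+1)/d\ge2/3$.

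If $mr<2(k-s)^2$, the Borsuk--Ulam theorem gives a $B$ for which $\rho_B$ and $\rho_{-B}$ produce the same point of $\cH^m$. The protocol then fails for $\sigma=\rho_B$. Hence $mr\ge2(k-s)^2\ge d^2/18$.
\end{proof}

\section{Private-Coin Upper Bound}

In this section and the next we assume only $r\ge2$ and $rt\le d$, and $V$ carries the Hilbert--Schmidt inner product. We reserve a symbol $\bot$ in the message. It takes one classical label if $K\ge2$, and one quantum dimension otherwise. After this, $K$ and $d_q$ are arbitrary positive integers, and $r$ has dropped by a factor of at most $4$. Set
\[
D=Kd_q,\qquad u=\Big\lfloor\frac d{tD}\Big\rfloor\ge d_q,\qquad\ell=C_1\log d,\qquad h=\lceil C_2\log(d/\eps)\rceil\ge800\ell,
\]
where $C_1\ll C_2$ are large constants.

\begin{definition}[Sampling Instrument]
Let $G:\C^D\otimes\C^u\to\C^d$ be a contraction. Let $\cE(X)\in\cH$ be the block-diagonal part of $\tr_{\C^u}[G^\dagger XG]$. The node applies to each copy the instrument with Kraus operators $G^\dagger$ (a \emph{hit}) and $(I-GG^\dagger)^{1/2}$. Suppose there are $N$ hits. With probability $\min\{1,N/h\}$, the node takes the first hit, discards $\C^u$, measures the block label, and sends the result. Otherwise it sends $\bot$.
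\end{definition}

Let $p=\tr\cE(\rho)$, so that $N\sim\mathrm{Bin}(t,p)$. The part of the message other than $\bot$ is
\begin{equation}\label{eq:message}
\gamma\,\frac th\,\cE(\rho),\qquad\text{where }\gamma=\frac{\E\min\{N,h\}}{tp}\le1 .
\end{equation}
If $tp\le h/20$, then $\gamma\ge1-2^{-h}$, because $\E[N\mathbf 1_{N>h}]\le tp\,(etp/h)^h$.

We need a fixed list of such instruments that works for all pairs of states. Part (i) below plays the role of Chen's list of good unitaries. Part (ii) says that the directions in which a state produces a large output can be discarded at little cost.

\begin{theorem}\label{thm:good}
There are contractions $G_1,\dots,G_B$, with $B=O(d^2\log d)$, and a number $\alpha\asymp Bru/d^2$ with $\alpha\ge2Du$, such that the following hold for all $X\in V$.
\begin{enumerate}
\item[(i)] $\sum_b\|\cE_b(X)\|_2^2\ge2\alpha\|X\|_2^2$.
\item[(ii)] Let $Q_b\in\cH$ be projectors such that $\sum_b\tr[Q_b\cE_b(\omega)]\ge\frac{2\ell u}d\sum_b\rank Q_b$ for some state $\omega$. Then $\sum_b\|\cE_b(X)Q_b\|_2^2\le2u\|X\|_2^2$.
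\end{enumerate}
\end{theorem}

The second ingredient is the convex function.

\begin{lemma}\label{lem:f}
For $2\le t\le d$ there is a polynomial $f$ with the following properties, for all states $\rho$ and $\sigma$.
\begin{enumerate}
\item[(i)] $\tr f(\rho)=\tr[W\rho^{\otimes t}]$, for a fixed Hermitian $W$ with $\|W\|_\infty\le2$.
\item[(ii)] $\|f'(\sigma)\|_2^2\le40/\sqrt t$.
\item[(iii)] $\tr f(\rho)-\tr f(\sigma)-\tr[f'(\sigma)(\rho-\sigma)]\ge\|\rho-\sigma\|_1^2/(64d)$.
\end{enumerate}
\end{lemma}

We first derive Theorem~\ref{thm:privub} from these two statements, and then prove them. Call $b$ \emph{light} if $t\tr\cE_b(\sigma)\le2\ell$. Call $\rho$ \emph{admissible} if $t\tr\cE_b(\rho)\le h/20$ for every light $b$.

\begin{lemma}\label{lem:est}
Suppose each of the $B$ instruments is used by $k$ nodes. There is a linear map $A\mapsto\hat A$, depending on $\sigma$, from $V$ to observables on their messages, such that for admissible $\rho$
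\[
\big|\E\hat A-\tr[A(\rho-\sigma)]\big|\le(\eps/d)^3\|A\|_2,\qquad\Var\hat A\le v\|A\|_2^2,\qquad v\lesssim\frac{h^2d}{rt\,kB}.
\]
\end{lemma}

\begin{proof}
Define a positive operator $\mathcal F$ on $V$ by $\tr[X\mathcal F(X)]=\sum_{b\text{ light}}\|\cE_b(X)\|_2^2$. Apply Theorem~\ref{thm:good}(ii) with $\omega=\sigma$, taking $Q_b=0$ for light $b$ and $Q_b=I$ otherwise. Together with part (i), it gives $\mathcal F\succeq2\alpha-2u\ge\alpha$.

For light $b$, put $A_b=\cE_b(\mathcal F^{-1}A)$, extended by zero on $\bot$. For the other $b$, put $A_b=0$. Then $\sum_b\tr[A_b\cE_b(X)]=\tr[AX]$ for $X\in V$, and $\sum_b\|A_b\|_2^2\le\|A\|_2^2/\alpha$. Let $A_b^{(i)}$ act on the $i$-th message produced by instrument $b$, and set
\begin{equation}\label{eq:Ahat}
\hat A=\frac h{tk}\sum_b\sum_{i\le k}A_b^{(i)}-\sum_b\tr[A_b\cE_b(\sigma)] .
\end{equation}
By \eqref{eq:message}, the bias is at most $2^{-h}\sum_b\|A_b\|_2\lesssim2^{-h}d\|A\|_2$.

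For the variance, let $Q_b$ now be the spectral projector of $\cE_b(\rho)$ for the eigenvalues above $2\ell u/d$. The operator \eqref{eq:message} has trace at most $1$, so it is at most $Q_b+I/D$. Theorem~\ref{thm:good}(ii) with $\omega=\rho$ gives
\[
\Var\hat A\le\frac{h^2}{t^2k}\sum_b\Big(\|A_bQ_b\|_2^2+\frac{\|A_b\|_2^2}D\Big)\le\frac{h^2}{t^2k}\Big(\frac{2u}{\alpha^2}+\frac1{D\alpha}\Big)\|A\|_2^2 .
\]
The claim follows from $\alpha\ge2Du$ and $D\alpha\asymp Br/(td)$.
\end{proof}

\begin{lemma}\label{lem:quad}
Let $A\mapsto\hat A$ be a linear map from an $N$-dimensional Euclidean space to observables, with $\E\hat A=\langle A,y\rangle$ and $\Var\hat A\le v\|A\|^2$. Suppose that $\sqrt Nv\le c\delta^2$ for a small absolute constant $c$. Then one measurement on two independent copies of the system distinguishes $\|y\|\le\delta/4$ from $\|y\|\ge3\delta/4$, with probability at least $0.99$.
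\end{lemma}

\begin{proof}
For an orthonormal basis $(A_i)$, measure $T=\sum_i\hat A_i\otimes\hat A_i$. Its mean is $\|y\|^2$. Write $\E[\hat A_i\hat A_j]=y_iy_j+\Sigma_{ij}+\mathrm i\Sigma'_{ij}$, where $\Sigma$ is real symmetric and $\Sigma'$ is real antisymmetric. Then $0\preceq\Sigma\preceq vI$, and
\[
\Var T=2y^\top\Sigma y+\|\Sigma\|_2^2-\|\Sigma'\|_2^2\le2v\|y\|^2+Nv^2 .
\]
Compare the outcome with $\delta^2/4$, and use Chebyshev's inequality.
\end{proof}

\begin{algorithm}[H]
\caption{Private-Coin Certification with $t$ Copies per Node}\label{alg}
\begin{algorithmic}[1]
\State For each $b$, one node counts its hits for $G_b$ and reports whether there are more than $h/40$.
\State The central node rejects if this happens for some light $b$.
\If{$\sqrt t\,\eps^2\le1$}
\State Two groups of $kB$ nodes use the sampling instruments.
\State The central node runs the test of Lemma~\ref{lem:quad} with $\delta=\eps/\sqrt d$, and rejects if $\|y\|$ is large.
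\Else
\State $O(d^2/\eps^4)$ nodes measure $\{(I\pm W/2)/2\}$ and send the outcome.
\State From these bits, the central node forms an unbiased estimate $Z_1$ of $\tr f(\rho)$.
\State One group of $kB$ nodes uses the sampling instruments.
\State The central node measures $\hat A$, where $A$ is the traceless part of $f'(\sigma)$, and obtains $Z_2$.
\State It rejects if $Z_1-\tr f(\sigma)-Z_2>\eps^2/(128d)$.
\EndIf
\State If it has not rejected, the central node accepts.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:privub}]
In Algorithm~\ref{alg}, no distributed node uses $\sigma$ or shared randomness. By Chernoff bounds, line 2 rejects $\rho=\sigma$ with probability at most $Be^{-\Omega(h)}=o(1)$. It rejects an inadmissible $\rho$ with probability $1-o(1)$. So assume that $\rho$ is admissible, as $\sigma$ is.

In the first branch, $y$ is within $(\eps/d)^3$ of $\rho-\sigma$, and $N<d^2$. The test succeeds once $dv\le c\eps^2/d$, and this takes $kB=\tilde O(d^2+d^3/(rt\eps^2))$.

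In the second branch $t\ge2$. By Lemma~\ref{lem:f}(iii), it suffices that $Z_1$ and $Z_2$ each have error less than $\eps^2/(256d)$. For $Z_1$ this holds with probability $0.99$, by Chebyshev's inequality. For $Z_2$, Lemma~\ref{lem:f}(ii) shows that it holds with probability $0.99$ once $v/\sqrt t\le c\eps^4/d^2$. This takes $kB=\tilde O(d^2+d^3/(rt^{3/2}\eps^4))$.

When $rt^{3/2}\le d$, the main term of each branch absorbs that branch's extra $\tilde O(d^2)$ or $\tilde O(d^2/\eps^4)$ nodes. The algorithm chooses the branch with the smaller main term, which proves the theorem.
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:good}}

Take $B=\lceil Cd^2\log d\rceil$ with $C$ large. Let the $G_b$ have independent complex Gaussian entries of variance $c/d$, with $c$ small. By (F4) and $Du\le d$, they are all contractions with probability $1-o(1)$.

\emph{Part (i).} Fix a unit vector $X\in V$, with eigenvalues $x_i$. As $\sum_ix_i=0$, the matrix $\cE_b(X)$ is distributed as the block-diagonal part of $\frac cd\sum_{i\le d}\sum_{j\le u}x_i(g_{ij}g_{ij}^\dagger-I)$, for independent standard Gaussians $g_{ij}\in\C^D$. Each of its $r$ entries has variance $c^2u/d^2$. By (F1) and the Paley--Zygmund inequality,
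\begin{equation}\label{eq:PZ}
\Pr\Big[\|\cE_b(X)\|_2^2\ge\frac{c^2ru}{2d^2}\Big]\ge\frac1{324}.
\end{equation}
Hence $\sum_b\|\cE_b(X)\|_2^2\gtrsim Bru/d^2$, except with probability $e^{-\Omega(B)}$. For contractions this sum is $2Bu$-Lipschitz on the unit sphere. A net of mesh a small multiple of $d^{-2}$ has size $e^{O(d^2\log d)}$, and a union bound over it proves (i). The inequality $\alpha\ge2Du$ follows from $r\ge D$.

\emph{Part (ii).} Fix projectors $Q_b\in\cH$ of total rank $j\ge1$. The operator $\Theta=\sum_bG_b(Q_b\otimes I)G_b^\dagger$ has the form $ZZ^\dagger$, where $Z$ is a $d\times ju$ Gaussian matrix with entries of variance $c/d$. The family $(Q_b)$ is specified by $j$ unit vectors of $\C^{d_q}$, each with an index $b$ and a block label. For the metric $\sum_b\|Q_b-Q_b'\|_\infty$, these families therefore have a $\frac12$-net of size $e^{O(jd_q\log d)}$.

Apply (F4) with $s=d+C'jd_q\log d$, and recall that $d_q\le u$. A union bound over the nets and over $j$ shows that, with probability $1-o(1)$, every family satisfies
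\[
\|\Theta\|_\infty\le1+\ell ju/d .
\]
The hypothesis of (ii) says that $\tr[\Theta\omega]\ge2\ell ju/d$. So $\ell ju/d\le1$ and $\|\Theta\|_\infty\le2$. Tracing out $\C^u$ increases squared Hilbert--Schmidt norms by a factor of at most $u$. Thus
\[
\sum_b\|\cE_b(X)Q_b\|_2^2\le u\sum_b\|XG_b(Q_b\otimes I)\|_2^2=u\tr[X^2\Theta]\le2u\|X\|_2^2 ,
\]
which completes the proof.\qed

\subsection{The Proof of Lemma~\ref{lem:f}}

By Taylor's formula, the following two expressions define the same polynomial:
\[
\varphi(x)=\int_0^1(1-w)\re\Big(1+\frac{\mathrm iwx}{\sqrt t}\Big)^{t-2}dw=\frac{1-\re(1+\mathrm ix/\sqrt t)^t}{(t-1)x^2}.
\]
The first gives $|\varphi|\le1$ on $[0,1]$, and $\varphi\ge\frac12\cos1\ge\frac14$ on $[0,1/\sqrt t]$. On $[0,1]$ we have $|1+\mathrm ix/\sqrt t|^t\le1+x^2$, so the second gives $-2/t\le\varphi(x)\le6/(tx^2)$. Define $f$ by
\[
f(0)=f'(0)=0,\qquad f''=\varphi+3/\sqrt t .
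\]

\emph{Part (i).} Let $\mathsf S_{ij}$ swap copies $i$ and $j$. For $0\le a\le1/\sqrt t$, put $W_a=\mathsf S_{12}\prod_{j=3}^t(I+\mathrm ia\mathsf S_{1j})$. Then $\|W_a\|_\infty\le\sqrt e$. Tracing out the copies one at a time gives $\tr[W_a\rho^{\otimes t}]=\tr[\rho^2(I+\mathrm ia\rho)^{t-2}]$. Since $f(x)=x^2\int_0^1(1-z)f''(zx)\,dz$, we may take $W$ to be the Hermitian part of
\[
\frac3{2\sqrt t}\,\mathsf S_{12}+\int_0^1\!\!\int_0^1(1-z)(1-w)\,W_{zw/\sqrt t}\;dz\,dw .
\]
Its norm is at most $3/(2\sqrt2)+\sqrt e/4<2$.

\emph{Part (ii).} On $[0,1]$ we have $0\le f''\le4$ and $f'(1)\le10/\sqrt t$. So $f'(x)^2\le40x/\sqrt t$. Sum this over the eigenvalues of $\sigma$.

\emph{Part (iii).} We have $f''\ge\frac14$ on $[0,1/\sqrt t]$, and $f''\ge1/\sqrt t$ on $[0,1]$. As $t\le d$, it follows that $f''(x)\ge\frac1{4(1+dx)}$. For $p,q\in[0,1]$, therefore,
\[
f(p)-f(q)-f'(q)(p-q)\ge\frac{(p-q)^2}{8(1+d\max\{p,q\})}\ge\frac1{8d}\Big(\sqrt{p+1/d}-\sqrt{q+1/d}\Big)^2 .
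\]
Let $p$ and $q$ range over the eigenvalues of $\rho$ and $\sigma$, and sum with the squared overlaps of the eigenvectors as weights. This shows that the left side of (iii) is at least $\|U-U'\|_2^2/(8d)$, where $U=(\rho+I/d)^{1/2}$ and $U'=(\sigma+I/d)^{1/2}$. Finally, $\rho-\sigma=U(U-U')+(U-U')U'$ gives $\|\rho-\sigma\|_1\le2\sqrt2\,\|U-U'\|_2$.\qed

\section{Public-Coin Upper Bound}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:pub}]
The public coins select a large constant number $B_0$ of Gaussian matrices $G_b$, distributed as above. Fix $\rho$ and $\sigma$. We claim that, with probability at least $0.9$, all the $G_b$ are contractions and
\[
\sum_b\|\cE_b(\rho-\sigma)\|_2^2\ge\frac{c^2ru}{2d^2}\|\rho-\sigma\|_2^2,\qquad\max_b\|\cE_b(\rho)\|_\infty\le\frac{\ell u}d .
\]
The first inequality follows from \eqref{eq:PZ}. For pure $\rho$, each block of $\cE_b(\rho)$ is $ZZ^\dagger$ for a $d_q\times u$ Gaussian matrix $Z$, so (F4) gives $\E\|\cE_b(\rho)\|_\infty\lesssim(u+\log K)/d$. Convexity extends this bound to mixed states, and Markov's inequality gives the second inequality.

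Condition on this event, and let $k$ nodes use each instrument. Then $t\tr\cE_b(\rho)\le\ell\le h/20$, and the operator \eqref{eq:message} is at most $I/D$. For $A=(A_b)\in\cH^{B_0}$, define $\hat A$ by \eqref{eq:Ahat}. Its variance is at most $v\|A\|^2$, with $v=h^2/(t^2kD)$. Its mean vector is within $\sqrt{B_0}\,2^{-h}$ of $(\cE_b(\rho-\sigma))_b$.

Apply Lemma~\ref{lem:quad} to two such groups of nodes, with $N=B_0r$ and $\delta^2=c^2ru\eps^2/(2d^3)$. Since $Du\asymp d/t$, it suffices to take $k=O(h^2d^2/(\sqrt r\,t\eps^2))$.
\end{proof}

\section{Conclusion}

For short messages, and up to polylogarithmic factors, $t$ copies per node divide the public-coin bound of \cite{Che26} by $t$ and the private-coin bound by $t+t^{3/2}\eps^2$. No further improvement is possible. Two questions remain open.

\paragraph{Longer Messages.} Our general upper and lower bounds match only when $rt^{3/2}\le d$. In particular, for $d_q^2\sqrt t>d$ we prove only part (B) of Theorem~\ref{thm:privlb}. The restriction on $d_q$ enters in Lemma~\ref{lem:coord} alone.

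\paragraph{Partial Knowledge of the Reference.} For $t=2$ and constant $r$ and $\eps$, telling the nodes $\sigma$ lowers the private-coin complexity from $\tilde\Theta(d^3)$ to $O(d^2)$. We do not know the tradeoff when the central node may first broadcast a few bits about $\sigma$.

\appendix

\section{Random Shifts of Polynomials}\label{app:shifts}

We keep the notation of Section~\ref{sec:approach}. An \emph{operator} is a formal series $T=\sum_k\frac1{k!}\langle T_k,\nabla^k\rangle$, whose coefficients $T_k$ are complex symmetric tensors and may be random. Let $[T]_b$ be the least constant such that
\[
\big(\E|(TG)(0)|^L\big)^{1/L}\le[T]_b\,\pn Gb
\]
for every fixed complex-valued polynomial $G$. It satisfies the triangle inequality and is nonincreasing in $b$.

\begin{lemma}\label{lem:calc}
\begin{enumerate}
\item[(i)] If $G$ is Hilbert-valued and independent of $T$, then $\tn{TG}a\le[T]_b\,\tn G{a+b}$. In particular, $[TT']_{b+b'}\le[T]_b[T']_{b'}$ for independent $T$ and $T'$.
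\item[(ii)] For deterministic $T$ we have $[T]_b^2=\sum_kb^{-k}\|T_k\|^2/k!$. In particular, for $|s|<b$,
\[
[S_u]_b^2=e^{|u|^2/b},\qquad[H_P^s-1]_b^2=(1-|s|^2/b^2)^{-\rank(P)/2}-1 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The binomial theorem gives $\pn G{a+b}^2=\sum_k\frac{a^k}{k!}\sum_{i_1,\dots,i_k}\pn{\partial_{i_1}\cdots\partial_{i_k}G}b^2$. For (i), condition on $G$ and apply the definition of $[T]_b$ to each coordinate of each derivative. Then add the results using Minkowski's inequality with exponent $L/2$.

The first formula in (ii) is Cauchy--Schwarz together with its equality case. The shift has $T_k=u^{\otimes k}$. For the heat operator the sum factors over an orthonormal basis of the range of $P$, and each factor is $\sum_j\binom{2j}j(|s|/2b)^{2j}=(1-|s|^2/b^2)^{-1/2}$.
\end{proof}

From now on, $b=L^{-3}$ and $b'=b/(2L)$.

\begin{lemma}[One Spike]\label{lem:spike}
Let $\zeta=\lambda(\psi-I/d)$ with $\psi$ Haar-random, and let $B$ be a linear map on the complexification of $V$ with $\|B\|_\infty\le2$. Then
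\[
[\E S_{B\zeta}-1]_{b'}\lessapprox\kappa,\qquad[S_{B\zeta}-\E S_{B\zeta}]_{b'}\lessapprox\sqrt{\kappa/d}.
\]
\end{lemma}

\begin{proof}
Put $a=b'/(8L^2)$ and $q=\kappa/a$, so that $q\lessapprox\kappa$ and $q\le1/4$. In the Hilbert space with norm $\pn\cdot a$, evaluation at $\zeta$ is represented by a vector $v_\psi$, and
\[
k(\psi,\psi'):=\langle v_\psi,v_{\psi'}\rangle=e^{\langle\zeta,\zeta'\rangle/a}=e^{q(d\tr[\psi\psi']-1)} .
\]
Since $\E(d\tr[\psi\psi'])^j\le j!$, we have $1\le\E k\le e^{-q}/(1-q)\le1+q^2$. In the same way, $\E k^2\le1+4q^2$. Let $\bar v=\E v_\psi$. Its squared distance from the vector representing evaluation at $0$ is $\E k-1\le q^2$.

The covariance operator of $v_\psi$ has the same nonzero eigenvalues as the integral operator with kernel $\langle v_\psi-\bar v,v_{\psi'}-\bar v\rangle=k-\E k$. The squares of these eigenvalues sum to $\Var k\le4q^2$. This integral operator commutes with $U(d)$ and annihilates constants. The nonconstant irreducible components of $L_2(\C P^{d-1})$ have dimensions
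\[
\binom{d+j-1}j^2-\binom{d+j-2}{j-1}^2\ge d^2-1\qquad(j\ge1).
\]
So each nonzero eigenvalue has multiplicity at least $d^2-1$, and is at most $3q/d$. We have shown that every polynomial $G$ satisfies
\begin{equation}\label{eq:spike}
|\E G(\zeta)-G(0)|\le q\pn Ga,\qquad\Var G(\zeta)\le\frac{3q}d\pn Ga^2 .
\end{equation}

Let $G_j$ be the homogeneous part of $G$ of degree $j$. Then $\pn{G_j\circ B}a\le(\sqrt2L)^{-j}\pn{G_j}{b'}$, and the first claim follows from \eqref{eq:spike}. As a function of the unit vector defining $\psi$, the polynomial $G_j(B\zeta)$ has degree at most $2j$. By (F1) and \eqref{eq:spike},
\[
\big(\E|G(B\zeta)-\E G(B\zeta)|^L\big)^{1/L}\le\sqrt{3q/d}\,\sum_{j\ge1}2^{-j/2}\pn{G_j}{b'}\le\sqrt{3q/d}\;\pn G{b'} .\qedhere
\]
\end{proof}

For $z\in\C$, define the operator of block $j$ by
\[
E_z^{(j)}=S_{X_j-z\Pi Y_j}\,H_\Pi^{2z\kappa/(d+1)} .
\]
Different blocks are i.i.d., and we omit $j$ when it does not matter. The operator $E_0^{(j)}=S_{X_j}$ does not depend on $\Pi$. By the choice of $\theta$,
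\begin{equation}\label{eq:product}
F_\sigma=\prod_jE_0^{(j)}F_{I/d},\qquad S_\mu H_\Pi^\beta F_\sigma=\prod_jE_\theta^{(j)}F_{I/d}.
\end{equation}

\begin{lemma}[One Block]\label{lem:block}
Let $z_0=1/(6L^2)$ and $D_\theta=E_\theta-E_0$. For $|z|\le z_0$,
\begin{align}
[\E E_z-1]_b&\lessapprox\kappa,&[E_z-\E E_z]_b&\lessapprox\sqrt{\kappa/d},\label{eq:block1}\\
[\E D_\theta]_{4b}&\lessapprox\kappa(\theta^2+2^{-L}),&[D_\theta-\E D_\theta]_b&\lessapprox\theta\sqrt{\kappa/d}.\label{eq:block2}
\end{align}
\end{lemma}

\begin{proof}
The operator $E_z$ is a product of $L+1$ independent factors. One is a heat operator $H$, and $[H-1]_{b'}\lessapprox\kappa$ by Lemma~\ref{lem:calc}(ii). The others are the shifts $S_{B_s\zeta_s}$, where $B_s=w_sI-zc_s\Pi$ has norm at most $2$. Write each factor $T$ as $1+(\E T-1)+(T-\E T)$ and expand the product. Lemmas~\ref{lem:calc}(i) and~\ref{lem:spike}, with $\kappa\le2/\Gamma^2$, give \eqref{eq:block1}.

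For a fixed $G$, the random variable $(E_zG)(0)$ is a polynomial in $z$. Since $\theta\le z_0/2$, Cauchy's estimates on the circle $|z|=z_0$ give the second bound in \eqref{eq:block2}.

For the first bound, we compute the derivative of $\E E_z$ at $z=0$. Replacing $\nabla$ by a variable $y$, it is the series
\begin{equation}\label{eq:stein}
\E\Big[e^{\langle y,X\rangle}\Big(\frac\kappa{d+1}|\Pi y|^2-\langle\Pi y,Y\rangle\Big)\Big],
\end{equation}
where $X=X_j$ and $Y=Y_j$. Let $\chi(y)=\log\E e^{\langle y,\zeta\rangle}$, and expand $\nabla\chi=\sum_{k\ge1}\chi_k$ in homogeneous parts. The covariance of $\zeta$ gives $\chi_1(y)=\frac\kappa{d+1}y$. By independence of the spikes and \eqref{eq:moments},
\[
\frac{\E[e^{\langle y,X\rangle}Y]}{\E e^{\langle y,X\rangle}}=\sum_sc_s(\nabla\chi)(w_sy)=\sum_{k\ge1}\Big(\sum_sc_sw_s^k\Big)\chi_k(y)=\frac\kappa{d+1}\,y+O(|y|^{L+1}).
\]
Hence \eqref{eq:stein} has no terms of degree at most $L$.

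Split $\E E_z-1=A_z+A_z'$ into its terms of order at most $L$ and greater than $L$ in $\nabla$. By Lemma~\ref{lem:calc}(ii) and \eqref{eq:block1}, $[A_z]_b\lessapprox\kappa$ and $[A'_z]_{4b}\lessapprox2^{-L}\kappa$. The derivative of $A_z$ vanishes at $z=0$, so Cauchy's estimates give $[A_\theta-A_0]_b\lessapprox\kappa\theta^2$.
\end{proof}

\section{Proofs of the Three Lemmas}\label{app:three}

We write $\E_j$ for expectation over the spikes of block $j$, and $\E_T=\prod_{j\in T}\E_j$.

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Let $a=1/8$ and $A=\tn{F_\sigma}a+2^{-L}M(F)$. We first show that removing at most two blocks costs a constant factor. For $|T|\le2$, put $\mathcal M=(\E E_0)^{|T|}$. Then $\mathcal MF_{\sigma_T}=\E_TF_\sigma$, and $[1-\mathcal M]_{2b}\le1/2$ by \eqref{eq:block1}. We have the identity
\[
F_{\sigma_T}=\sum_{i=0}^{L-1}(1-\mathcal M)^i\,\E_TF_\sigma+(1-\mathcal M)^LF_{\sigma_T}.
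\]
Since $b+2bL\le1/L$, Lemma~\ref{lem:calc}(i) gives
\[
\pn{F_{\sigma_T}}{a+b}\le2\,\E_T\pn{F_\sigma}{a+1/L}+2^{-L}M(F).
\]
Splitting any polynomial $G$ at degree $L$ shows that $\pn G{a+1/L}\le e^4\pn Ga+2^{-L}\pn G1$. Therefore
\begin{equation}\label{eq:remove}
\tn{F_{\sigma_T}}{a+b}\lesssim A .
\end{equation}

Now reveal the blocks one at a time. The $j$-th martingale difference of $F_\sigma$ is a conditional expectation of
\[
(1-\E_j)F_\sigma=(E_0^{(j)}-\E E_0)F_{\sigma_{\{j\}}} .
\]
By \eqref{eq:block1} and \eqref{eq:remove}, its $\tn\cdot a$ norm is $\lessapprox\sqrt{\kappa/d}\,A$. By (F2),
\[
\tn{F_\sigma-\E F_\sigma}a\lessapprox\sqrt{\nu/d}\;A .
\]
Since $\sqrt{\nu/d}\lesssim1/\Gamma$, the left side is at most $A/2$. Thus $A\le\cN(F)+A/2$, so $A\le2\cN(F)$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cancel}]
Normalize $\cN(F)=1$. For disjoint $T,U\subseteq[n]$ with $|T|\le2$, define the hybrid
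\[
\Psi_{T,U}=S_{\mu_U}H_\Pi^{\beta|U|/n}F_{\sigma_T},\qquad\mu_U=-\theta\,\Pi\sum_{l\in U}Y_l .
\]
It omits the blocks in $T$, uses $E_\theta$ for those in $U$, and uses $E_0$ for the rest. By Lemma~\ref{lem:calc} and $\beta d\lesssim\Gamma^{-4}$,
\[
\pn{\Psi_{T,U}}{1/16}\le2e^{16|\mu_U|^2}\pn{F_{\sigma_T}}{1/8}.
\]
We have $\sum_l\sup|\theta Y_l|^2\lessapprox\nu\theta^2d\lesssim\Gamma^{-4}$, so (F3) gives $\E e^{64|\mu_U|^2}\lesssim1$. By Cauchy--Schwarz and Lemma~\ref{lem:stab},
\begin{equation}\label{eq:hybrid}
\E\pn{\Psi_{T,U}}{1/16}^2\lesssim1 .
\end{equation}

For the rest of the proof we work in the Hilbert space of random polynomials with norm $\|G\|_*^2=\E\pn G{1/32}^2$. The $\E_j$ are commuting orthogonal projections on it. By \eqref{eq:product}, the polynomial in the lemma is the telescoping sum $\sum_jZ_j$, where
\[
Z_j=D_\theta^{(j)}\,\Psi_{\{j\},[j-1]} .
\]
Let $\tilde Z_j=(1-\E_j)Z_j$. For $l\ne j$, with $z=\theta$ if $l<j$ and $z=0$ if $l>j$,
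\[
(1-\E_l)\tilde Z_j=(D_\theta^{(j)}-\E D_\theta)\,(E_z^{(l)}-\E E_z)\,\Psi_{\{j,l\},[j-1]\setminus\{l\}} .
\]
The three factors are independent. Lemmas~\ref{lem:calc}(i) and~\ref{lem:block}, with \eqref{eq:hybrid}, now give
\[
\|\E_jZ_j\|_*\lessapprox\kappa(\theta^2+2^{-L}),\qquad\|\tilde Z_j\|_*\lessapprox\theta\sqrt{\kappa/d},\qquad\|(1-\E_l)\tilde Z_j\|_*\lessapprox\theta\kappa/d .
\]
For $j\ne l$ we have $\langle\tilde Z_j,\tilde Z_l\rangle_*=\langle(1-\E_l)\tilde Z_j,(1-\E_j)\tilde Z_l\rangle_*$. We bound $\sum_j\E_jZ_j$ by the triangle inequality and expand the square of $\sum_j\tilde Z_j$. With $\nu=n\kappa$, this gives
\[
\Big\|\sum_jZ_j\Big\|_*^2\lessapprox\nu^2\theta^4+\nu^24^{-L}+\frac{\nu\theta^2}d+\frac{\nu^2\theta^2}{d^2}.
\]
By \eqref{eq:params}, the first and last terms are $\lesssim$ the third. The third is $\asymp\eta^2/(\nu d^3)\le1/(\Gamma^4R)$. The second is also at most $1/(\Gamma^4R)$, because $\nu^2\Gamma^4R\le d^4/\eps^2\le4^L$.
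\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coord}]
Fix a node $i$ and a classical label. For $O\in\cH$ supported on that label, let $F^O(\rho)=\tr[O\tau_i(\rho)]$, and define a Euclidean norm by
\[
N(O)^2=\pn{\E F^O_\sigma}{1/8}^2+4^{-L}\|O\|_2^2 .
\]
For each node and each label, choose an $N$-orthonormal basis of this $d_q^2$-dimensional space. Let $\mathcal CY$ list the $mr$ numbers $\tr[OY_i]$, as $O$ ranges over the bases of node $i$ and $i$ ranges over $[m]$. Lemma~\ref{lem:deriv} gives $M(F^O)\le\|O\|_2$. So each basis element has $\cN(F^O)\le2$, and $\cN(\Phi)\le2\sqrt{mr}\le2\sqrt R$.

The matrix $\tau_i(\sigma)$ is block-diagonal. By duality, the second property therefore follows if
\begin{equation}\label{eq:dominate}
N(O)\le3\|O\|_{\tau_i(\sigma)}
\end{equation}
for every node $i$ and every $O$ supported on one label. Note that $2^{-L}\|O\|_2\le\|O\|_{\tau_i(\sigma)}$, since $\tau_i(\sigma)\succeq4^{-L}I$.

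\emph{Parameters (A).} Here $\sqrt{\nu/d}\lesssim1/(\Gamma d_q)$. By Lemma~\ref{lem:stab} and Markov's inequality for the $L$-th moment, all basis elements satisfy
\[
\pn{F^O_\sigma-\E F^O_\sigma}{1/8}\le\frac1{2d_q},
\]
except with probability $R2^{-L}=o(1)$. By Cauchy--Schwarz over the $d_q^2$ basis elements, $\pn{F^O_\sigma-\E F^O_\sigma}{1/8}\le N(O)/2$ for every $O$ supported on one label. The triangle inequality and Lemma~\ref{lem:deriv} then give
\[
\tfrac12N(O)\le\Big(\pn{F_\sigma^O}{1/8}^2+4^{-L}\|O\|_2^2\Big)^{1/2}\le\sqrt2\,\|O\|_{\tau_i(\sigma)},
\]
which implies \eqref{eq:dominate}.

\emph{Parameters (B).} Here $\sigma^{\otimes t}\succeq(1-L\lambda)^t(I/d)^{\otimes t}\succeq\frac12(I/d)^{\otimes t}$, so $\tau_i(\sigma)\succeq\frac12\tau_i(I/d)$. There is only one block, so \eqref{eq:block1} and Lemma~\ref{lem:deriv} give
\[
\pn{\E F_\sigma^O}{1/8}^2\le4\pn{F^O_{I/d}}1^2\le4\|O\|^2_{\tau_i(I/d)}\le8\|O\|^2_{\tau_i(\sigma)} .
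\]
Thus \eqref{eq:dominate} holds for all spikes.
\end{proof}

\end{document}
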